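# Which Markov Chains Are Random Walks on Hypergraphs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walks on hypergraphs with edge-dependent vertex weights are used to rank and cluster data with higher-order structure. They include some non-reversible Markov chains, but not all. We determine exactly which chains arise from hyperedges of size at most $k$. The criterion is a small linear program, although recognition becomes NP-complete if zero weights are forbidden. We then develop a spectral theory whose constants depend only on $k$, and not on the weights. The eigenvalues of these walks fill the disc $|z-1/k|\le 1-1/k$, and every irreducible walk mixes in $O(k\lambda^{-1}\log(1/\pi_{\min}))$ steps, where $\lambda$ is the gap of the hypergraph Laplacian. We also characterize the non-lazy walks and prove the corresponding mixing bound, in which $k$ is replaced by $2^{\Theta(k)}$. Both dependences on $k$ are optimal. Finally, the hierarchy of walks by hyperedge size collapses under a change of speed, while the hierarchy of non-lazy walks does not.

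## 1 Introduction

Many data sets record interactions within groups, such as the authors of a paper, the proteins in a complex, or the players in a match. Such data form a hypergraph. A standard way to learn from a hypergraph is to run a random walk on it, rank the vertices by the stationary distribution, and cluster them with the associated Laplacian.

It has long been unclear what these walks gain from the hypergraph. Agarwal et al. [1] showed that the Laplacian of Zhou et al. [18] is the Laplacian of an ordinary graph. Chitra and Raphael [2] traced this to reversibility, and showed that *edge-dependent vertex weights* give walks that need not be reversible. They asked whether every Markov chain is such a walk, and gave a counterexample. They also showed that larger hyperedges give strictly more chains, and bounded the mixing time in terms of the smallest vertex weight. They treated non-lazy walks only for trivial weights.

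Later work has used the walk for clustering [6], found further conditions under which it reduces to an undirected graph [17], and compared it with other hypergraph Laplacians [15]. To our knowledge, the class of chains has not been described. Moreover, the general bounds that derive mixing of a non-reversible chain from its Laplacian [3, 5, 14] need a lower bound on every holding probability. Edge-dependent weights can make almost all of these probabilities arbitrarily small, and for non-lazy walks they are zero.

In this paper, we describe the class and prove the spectral theory that comes with it.

- **Characterization.** A chain with positive diagonal is a hypergraph walk if and only if the identity maximizes $\prod_v P(v,\sigma(v))$ over permutations $\sigma$. The smallest possible hyperedge size is computable in polynomial time. A second linear program characterizes the non-lazy walks.
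- **Eigenvalues and mixing.** Whatever its weights, a walk with hyperedges of size at most $k$ obeys the eigenvalue and mixing bounds of a chain that holds with probability $1/k$ everywhere. The Laplacian also controls the mixing of non-lazy walks, at a cost that is necessarily exponential in $k$. No such statement holds for general Markov chains.
- **Higher-order information.** Every irreducible hypergraph walk is a walk with hyperedges of size at most two, sped up by a factor less than two. For non-lazy walks, each hyperedge size gives chains that no smaller size reproduces at any speed.

Section 2 fixes notation. Section 3 gives the characterizations, Section 4 treats the hierarchy of hyperedge sizes, and Section 5 treats eigenvalues and mixing. The proofs are in the appendices.

## 2 Hypergraphs, Walks, and Laplacians

Let $|V|=n\ge2$ and $k\ge2$. A hypergraph $H=(V,E,\omega,\gamma)$ has a weight $\omega(e)>0$ for each hyperedge $e$, and vertex weights $\gamma_e(v)\ge0$ for $v\in e$. We normalize so that $\sum_{v\in e}\gamma_e(v)=1$. Repeated hyperedges and singletons are allowed, and every degree $d_u=\sum_{e\ni u}\omega(e)$ is positive. We call $H$ a *$k$-hypergraph* if all $|e|\le k$, and *positive* if all $\gamma_e(v)>0$.

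The *walk* on $H$ moves from $u$ by choosing $e\ni u$ with probability $\omega(e)/d_u$, and then choosing a vertex from $\gamma_e$. Thus
$$d_uP(u,v)=\sum_{e\ni u,v}\omega(e)\gamma_e(v).\tag{1}$$
Copies of a hyperedge can be merged without changing (1).

If $H$ is positive and has no singletons, its *non-lazy walk* has zero diagonal and
$$d_uP(u,v)=\sum_{e\ni u,v}\omega(e)\frac{\gamma_e(v)}{1-\gamma_e(u)}\qquad(u\ne v).\tag{2}$$

Suppose that $P$ is irreducible, with stationary distribution $\pi$, and let $\Pi=\operatorname{diag}(\pi)$. The hypergraph Laplacian of [2], which follows Chung [3], is
$$L=\Pi-\tfrac12(\Pi P+P^T\Pi).$$
Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$ be the eigenvalues of $\Pi^{-1}L$. Put
$$\lambda=\lambda_2,\qquad \lambda_*=\min(\lambda_2,\,2-\lambda_n).$$
The Cheeger constant $\Phi$ of $P$ satisfies $\lambda\ge\Phi^2/2$ [3].

We write $t_{\rm mix}(\epsilon)$ for the worst-case total variation mixing time, where $0<\epsilon\le 1/4$, and put $t_{\rm mix}=t_{\rm mix}(1/4)$. The letter $C$ denotes a universal constant.

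## 3 Markov Chains That Are Hypergraph Walks

### 3.1 The Criterion

**Theorem 1.** *A stochastic matrix $P$ is the walk on a $k$-hypergraph if and only if there is a vector $d>0$ such that, for all $u,v$,*
$$d_uP(u,v)\le d_vP(v,v),\tag{3}$$
$$\sum_{u}d_uP(u,v)\le k\,d_vP(v,v).\tag{4}$$
*In that case $n^2$ hyperedges suffice. For rational $P$, the least $k$ and a corresponding hypergraph can be found in polynomial time.*

Inequality (3) underlies the counterexample in [2]. Theorem 1 says that it is the only obstruction when hyperedges may have any size, and that size contributes only (4). Eliminating $d$ by the classical duality for the assignment problem gives the following.

**Corollary 2.** *A stochastic matrix with positive diagonal is a hypergraph walk if and only if*
$$\prod_vP(v,\sigma(v))\le\prod_vP(v,v)\quad\text{for every permutation }\sigma.$$
*Consequently, every stochastic matrix with positive permanent is a hypergraph walk followed by a permutation of the states. A uniformly random stochastic matrix is a hypergraph walk with probability exactly $1/n!$.*

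By (3), an irreducible hypergraph walk always has positive diagonal.

### 3.2 Positive Weights

In a positive hypergraph, the support of $P$ is an undirected graph $G_P$, and every hyperedge is a clique of $G_P$. Let $N(v)$ be the set of neighbors of $v$ other than $v$. Define $\chi_v(d)$ as the least total weight of a family of cliques in $N(v)$, each of size at most $k-1$, that covers every $u\in N(v)$ with weight at least $d_uP(u,v)$.

**Theorem 3.** *Let $P$ be a stochastic matrix with symmetric support.*

*(a) If $P$ is the walk on a positive $k$-hypergraph, then some $d>0$ satisfies $\chi_v(d)\le d_vP(v,v)$ for all $v$. Conversely, if some $d>0$ satisfies all these inequalities strictly, then $P$ is such a walk.*

*(b) If all entries of $P$ are positive, it suffices that (3) hold strictly for $u\ne v$ and that (4) hold strictly.*

*(c) Deciding whether a rational $P$ is the walk on some positive hypergraph is NP-complete, even for reversible $P$.*

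The next construction supplies our extremal examples.

**Example 4.** Let $Q$ be an irreducible chain on $U$ with stationary distribution $\nu$, and let $1/k\le p<1$. The chain $Q^{[p]}$ on $U\times\{1,\dots,k-1\}$ holds with probability $p$. Otherwise it moves the first coordinate by $Q$ and resamples the second uniformly.

Take $d_{(u,i)}=\nu_u$. Then (3) follows from $(1-p)\nu_uQ(u,v)/(k-1)\le p\nu_v$, and (4) follows from $\nu_v\le kp\nu_v$. So $Q^{[p]}$ is a $k$-hypergraph walk. If $p>1/k$ and all entries of $Q$ are positive, Theorem 3(b) gives a positive hypergraph. Each eigenvalue $\zeta$ of $Q$ gives an eigenvalue $p+(1-p)\zeta$ of $Q^{[p]}$.

### 3.3 Non-Lazy Walks

Equation (2) is not linear in the vertex weights. Its solutions nevertheless have a linear description.

**Theorem 5.** *An irreducible stochastic matrix $P$ with zero diagonal is a limit of non-lazy walks on $k$-hypergraphs if and only if there are $d>0$ and $x_{ab}\ge0$ $(a\ne b)$ with the following property. Writing $x_a=\sum_bx_{ab}$ and $y_{ua}=d_uP(u,a)-x_{ua}$, we have*
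$$x_{au}\le y_{ua}\le x_a\quad(u\ne a),\qquad \sum_{u\ne a}y_{ua}\le(k-1)x_a.\tag{5}$$

For $k=2$, condition (5) is equivalent to detailed balance. For larger $k$, it relaxes detailed balance by an amount that grows with $k$.

## 4 The Hierarchy of Hyperedge Sizes

Summing (4) over $v$ gives $\max_vP(v,v)\ge1/k$. Hence the uniform walk on a single hyperedge of size $k$ cannot be realized with smaller hyperedges, which recovers the strict hierarchy of [2]. The next theorem shows that this hierarchy records only the speed of the walk.

**Theorem 6.** *(a) If $P$ is an irreducible $k$-hypergraph walk, then $(1-t)I+tP$ is a $2$-hypergraph walk for all $0<t\le k/(2k-2)$. This range of $t$ is best possible.*

*(b) For every $k\ge3$, some non-lazy walk on a $k$-hypergraph is not a limit of non-lazy walks on $(k-1)$-hypergraphs.*

The value $t=1/2$ is always allowed in (a). Passing to $(I+P)/2$ preserves the stationary distribution and halves $L$. It also preserves every PageRank vector, once the restart probability $\beta$ is replaced by $\beta/(2-\beta)$. Thus hyperedges of size two, with edge-dependent weights, reproduce all these rankings and all Laplacian eigenvectors.

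In contrast, two distinct chains with zero diagonal never differ by a change of speed. The hierarchy in (b) therefore cannot collapse in this way.

## 5 Eigenvalues and Mixing Time

### 5.1 Eigenvalues

Holding probabilities can be far below $1/k$. On a path, give $\{i,i+1\}$ weight $M^i$ and concentrate its vertex weights on $i+1$. At every interior vertex, the walk then moves right with probability $M/(M+1)$. Nevertheless, the eigenvalues behave as if every vertex held with probability $1/k$.

**Theorem 7.** *(a) Every eigenvalue $z$ of a $k$-hypergraph walk satisfies*
$$|z-1/k|\le1-1/k.$$
*Every interior point of this disc is an eigenvalue of the walk on a positive $k$-hypergraph.*

*(b) Every eigenvalue $z=|z|e^{i\theta}$ of a non-lazy walk on a $k$-hypergraph satisfies*
$$|z|\le1-e^{-5k}\sin^2\theta.$$

### 5.2 Mixing Time

**Theorem 8.** *Let $H$ be a $k$-hypergraph with arbitrary weights.*

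*(a) If its walk is irreducible, then*
$$t_{\rm mix}(\epsilon)\le\frac{Ck}{\lambda}\log\frac1{\epsilon\pi_{\min}}\le\frac{2Ck}{\Phi^2}\log\frac1{\epsilon\pi_{\min}}.$$

*(b) If its non-lazy walk is irreducible and has $\lambda_*>0$, then that walk satisfies*
$$t_{\rm mix}(\epsilon)\le\frac{Ce^{5k}}{\lambda_*}\log\frac1{\epsilon\pi_{\min}}.$$

*(c) The factor $k$ in (a) is optimal up to a constant. Any function of $k$ replacing $e^{5k}$ in (b) must be at least $2^{k/8}/k^{O(1)}$.*

The argument of [2] gives a bound of the form (a) with $1/\min_{e,v}\gamma_e(v)$ in place of $k$. (The statement printed there has this factor inverted.) That quantity is at least the largest hyperedge size, and it is unbounded even for $k=2$.

Part (b) extends the classical bound for reversible chains, which is the case $k=2$. It has no analogue for general chains: the directed triangle has $\lambda_*=1/2$ and never mixes.

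For the walk in (a), we can also compare mixing times directly, with no logarithm. Let $t_{1/2}$ be the mixing time of $(I+P)/2$.

**Theorem 9.** *Every irreducible $k$-hypergraph walk satisfies $t_{\rm mix}\le Ck\,t_{1/2}$. The factor $k$ is optimal up to a constant.*

Thus every mixing bound for chains that hold with probability $1/2$ transfers to hypergraph walks at a cost of $O(k)$.

## 6 Conclusion

We have characterized the Markov chains produced by edge-dependent vertex weights. We have also shown that hyperedge size alone determines the worst-case loss in passing from the Laplacian to the mixing time. The loss is linear for the usual walk and exponential for the non-lazy walk.

For non-lazy walks, we have not determined the exact eigenvalue region or the best base of the exponential. Theorem 6 also suggests a practical direction. Among the two walks studied here, methods that are meant to depend on hyperedge size should be built on the non-lazy one.

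## A Proofs of Theorem 1 and Corollary 2

We use systematic sampling [13].

**Lemma 10.** *Let $y\in[0,1]^U$ have sum at most an integer $j$. There is a random subset of $U$, of size at most $j$, that contains each $u$ with probability $y_u$ and takes at most $|U|+1$ values.*

*Proof.* Place half-open intervals of lengths $y_u$ end to end, starting at $0$. Draw $\xi$ uniformly from $[0,1)$, and select the intervals that meet $\xi+\mathbb Z$. The selection changes only when $\xi$ passes the fractional part of an endpoint. ∎

*Proof of Theorem 1.* Suppose (1) holds. Then $d_vP(v,v)=\sum_{e\ni v}\omega(e)\gamma_e(v)$, which gives (3). Also $\sum_ud_uP(u,v)=\sum_{e\ni v}|e|\,\omega(e)\gamma_e(v)$, which gives (4).

Conversely, suppose (3) and (4) hold, and fix $v$. If $P(v,v)=0$, then column $v$ is zero and we create no hyperedges for it. Otherwise, put
$$y_u=\frac{d_uP(u,v)}{d_vP(v,v)}\qquad(u\ne v).$$
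These numbers lie in $[0,1]$ and have sum at most $k-1$. Let $S$ be the random set from Lemma 10. For each value $A$ of $S$, create the hyperedge $A\cup\{v\}$ with weight $d_vP(v,v)\Pr(S=A)$, and put all its vertex weight on $v$.

After this is done for every $v$, the right side of (1) equals $d_uP(u,v)$ for all $u,v$. Summing over $v$ shows that $u$ has degree $d_u$. So the walk is $P$, and at most $n^2$ hyperedges were used.

For each $k$, conditions (3) and (4) with $d\ge1$ form a linear program. Only $k\le n$ need be tried. ∎

*Proof of Corollary 2.* Multiplying (3) over the pairs $(v,\sigma(v))$ gives the stated inequality.

Conversely, give the arc $(u,v)$ weight $P(u,v)/P(v,v)$. The inequality for cyclic permutations says that every cycle has product of weights at most $1$. Let $d_v$ be the largest product along a walk ending at $v$, including the empty walk. Then $1\le d_v<\infty$ and (3) holds. For $k=n$, (4) follows from (3).

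If $P$ has positive permanent, choose $\sigma$ to maximize $\prod_vP(v,\sigma(v))$. The matrix $P'(u,v)=P(u,\sigma(v))$ satisfies the criterion, and $P$ is $P'$ followed by $\sigma$.

For a uniformly random stochastic matrix, the maximizer is almost surely unique. The law is invariant under column permutations, so the maximizer is uniformly distributed. ∎

## B Proof of Theorem 3

(a) In a positive hypergraph, the sets $e\setminus\{v\}$ with $e\ni v$ are cliques in $N(v)$. With weights $\omega(e)\gamma_e(v)$, they form a cover of total weight $d_vP(v,v)$. This proves necessity.

For the converse, let $\mathcal K$ be the family of nonempty cliques of $G_P$ of size at most $k$. Let $B(u,v)$ count the members of $\mathcal K$ containing $u$ and $v$. For small $\eta>0$, the matrix
$$M(u,v)=d_uP(u,v)-\eta B(u,v)$$
is nonnegative and has $M(v,v)\ge\chi_v(d)$.

Fix $v$ and take an optimal cover for $\chi_v(d)$. By splitting weights and deleting vertices from cliques, make it cover each $u\in N(v)$ with weight exactly $M(u,v)$. Add weight on the empty clique to bring the total to $M(v,v)$, and adjoin $v$ to every clique. This gives numbers $x_{e,v}\ge0$, for $v\in e\in\mathcal K$, with $\sum_{e\ni u,v}x_{e,v}=M(u,v)$.

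Define the weights by $\omega(e)\gamma_e(v)=x_{e,v}+\eta$. The hypergraph is positive and satisfies (1). Its degrees are $d$, as in Appendix A.

(b) When $G_P$ is complete, Lemma 10 gives
$$\chi_v(d)=\max\Big\{\max_{u\ne v}d_uP(u,v),\ \frac1{k-1}\sum_{u\ne v}d_uP(u,v)\Big\}.$$
Now apply (a).

(c) Equation (1) writes the matrix $(d_uP(u,v))$ as a positive combination of the matrices $\mathbf 1_e\gamma_e^T$. By Carathéodory's theorem, $n^2$ hyperedges suffice. Given the hyperedges, (1) is a homogeneous linear system in $d_u$ and $\omega(e)\gamma_e(v)$. Whether it has a positive solution can be decided in polynomial time. So the problem is in NP.

For hardness, let $\chi(F)$ be the fractional clique cover number of a graph $F$ on $N$ vertices. Given $F$ and an integer $r\geq 1$, it is NP-hard to distinguish $\chi(F)\le r$ from $\chi(F)>3r$. Indeed, the chromatic number has an NP-hard gap of $N^\delta$ for some $\delta>0$ [12], and it is within a factor $1+\ln N$ of its fractional relaxation [9].

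Add a vertex $o$, and put $b=1/(N+3r)$. For $u\in V(F)$ and each edge $uu'$ of $F$, set
$$P(o,u)=b,\quad P(o,o)=3rb,\quad P(u,o)=\tfrac12,\quad P(u,u')=\tfrac1{10N}.$$
Put the remaining mass on $P(u,u)$, so that $2/5<P(u,u)\le1/2$. This chain is reversible. We apply (a) with $k=N+1$.

Suppose $\chi(F)\le r$, and take $d_u=1$ and $d_o=1/(4b)$. Covering by singletons gives $\chi_u(d)\le1/4+1/10<P(u,u)$. Also $\chi_o(d)\le r/2<3r/4=d_oP(o,o)$. So $P$ is a positive hypergraph walk.

Conversely, suppose $P$ is such a walk. By (3), $d_ob\le d_uP(u,u)\le d_uP(u,o)$ for all $u\in V(F)$. Hence $\chi(F)\,d_ob\le\chi_o(d)\le3rb\,d_o$, so $\chi(F)\le3r$. ∎

## C Proof of Theorem 5

A *ranked hyperedge* is a triple $(e,a,b)$ with distinct $a,b\in e$. It sends $a$ to $b$ and every other vertex of $e$ to $a$. We call $a$ its first vertex and $b$ its second. A weighted family of ranked hyperedges defines a *ranked walk*: choose an incident member in proportion to its weight, and apply it.

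The next lemma uses the sequential description of the Plackett–Luce model [10, 16].

**Lemma 11.** *Every non-lazy walk on a $k$-hypergraph is a ranked walk with the same degrees and with hyperedges of size at most $k$. Every such ranked walk is a limit of non-lazy walks on $k$-hypergraphs.*

*Proof.* Replace $e$ by the triples $(e,a,b)$ with weights $\omega(e)\gamma_e(a)\gamma_e(b)/(1-\gamma_e(a))$. These weights sum to $\omega(e)$. The fraction of this weight that sends $u$ to $v\ne u$ is
$$\gamma_e(v)+\frac{\gamma_e(u)\gamma_e(v)}{1-\gamma_e(u)}=\frac{\gamma_e(v)}{1-\gamma_e(u)},$$
as in (2).

For the converse, give $a$, $b$ and each remaining vertex weights proportional to $1$, $\eta$ and $\eta^2$, and let $\eta\to0$. ∎

*Proof of Theorem 5.* In a ranked walk, let $x_{ab}$ be the total weight of triples with first vertex $a$ and second vertex $b$. Then $y_{ua}$ is the total weight of triples that contain $u$ and have first vertex $a$. So (5) holds.

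We also record that all the walks considered in this paper satisfy
$$\sum_ud_uP(u,v)\le\sum_{e\ni v}|e|\,\omega(e)\le kd_v.\tag{6}$$

Now let $P$ be a limit of non-lazy walks, and normalize their degrees to sum to $1$. Since $x_{ua}\le d_u$, a subsequence of the pairs $(d,x)$ converges. The limit satisfies (5) and (6). Irreducibility and (6) force $d>0$.

Conversely, assume (5), and fix $a$ with $x_a>0$. Form a fractional matching between $V\setminus\{a\}$ and $k-1$ slots. Vertex $u$ sends $x_{au}/x_a$ to the first slot and divides $(y_{ua}-x_{au})/x_a$ equally among the others. If $k=2$, the latter amount is zero by (5).

Every load is at most $1$, and the first slot has load $1$. The bipartite matching polytope is integral. So this fractional matching is the mean of a random matching that always fills the first slot.

For each outcome, let $e$ consist of $a$ and the matched vertices, and let $b$ be the vertex in the first slot. Give $(e,a,b)$ weight $x_a$ times the probability of the outcome. After this is done for every $a$, the total weight sending $u$ to $a$ is $y_{ua}+x_{ua}=d_uP(u,a)$. Thus $P$ is a ranked walk, and Lemma 11 applies. ∎

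## D Proof of Theorem 6

(a) Put $h_v=P(v,v)$. Stationarity and (4) give
$$\sum_{u\ne v}\pi_uP(u,v)=(1-h_v)\pi_v,\qquad\sum_{u\ne v}d_uP(u,v)\le(k-1)h_vd_v.$$
Let $a=1-2/k$ and $d'_u=\pi_u^ad_u^{1-a}$. By Hölder's inequality and the AM–GM inequality,
$$\sum_{u\ne v}d'_uP(u,v)\le d'_v\big[a(1-h_v)+(1-a)(k-1)h_v\big]=d'_v(a+h_v).$$
If $t\le1/(1+a)=k/(2k-2)$, then $t(a+h_v)\le1-t+th_v$. So $(1-t)I+tP$ satisfies (4) with $k=2$. For $k=2$, (4) implies (3), and Theorem 1 applies.

For optimality, let $Q$ swap two states. Then $Q^{[1/k]}$ has the eigenvalue $2/k-1$. For any larger $t$, the corresponding eigenvalue of $(1-t)I+tQ^{[1/k]}$ is negative. Theorem 7(a), proved independently in Appendix E, excludes this for a $2$-hypergraph.

(b) Let $V=\mathbb Z_3\times\{1,\dots,k\}$, and call the first coordinate the layer. Let $P$ move to a uniform vertex of the next layer with probability $1-1/k$, and to a uniform vertex of the previous layer otherwise.

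Take $d\equiv1$. Put $x_{ab}=1/k^2$ if $b$ is in the layer before $a$, and $x_{ab}=0$ otherwise. Then (5) holds, so $P$ is a limit of non-lazy walks on $k$-hypergraphs.

Suppose (5) also holds with $j$ in place of $k$. Averaging over the transitive symmetry group of $P$, we may assume $d\equiv1$. By (5), $x_{ua}+x_{au}\le\min\{P(u,a),P(a,u)\}$. Summing over ordered pairs gives $\sum_ax_a\le n/k$. On the other hand,
$$n=\sum_{u\ne a}(y_{ua}+x_{ua})\le j\sum_ax_a.$$
Hence $j\ge k$. So $P$ lies outside the closure of the non-lazy walks on $(k-1)$-hypergraphs, and so do all its sufficiently close approximations. ∎

## E Proof of Theorem 7

We bound a numerical range in the sense of Lumer and Phillips [11]. The norm is weighted by the degrees rather than by $\pi$, and its exponent depends on the direction in the complex plane. For $q>1$, put
$$\|f\|_q^q=\sum_ud_u|f_u|^q,\qquad \psi(\zeta)=\bar\zeta|\zeta|^{q-2},\qquad\psi(0)=0.$$

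**Lemma 12.** *Let $|c|=1$ and $q>1$. Suppose that either*

- *$P$ is a $k$-hypergraph walk and $q(1-\operatorname{Re}c)\ge k$, or*
- *$P$ is a non-lazy walk on a $k$-hypergraph and $q(\operatorname{Im}c)^2\ge e^{5k}$.*

*Then every $f\in\mathbb C^V$ satisfies*
$$\operatorname{Re}\Big(c\sum_ud_u\psi(f_u)(Pf)_u\Big)\le(1-1/q)\|f\|_q^q.\tag{7}$$

*Proof.* We argue one hyperedge at a time, using Young's inequality
$$|f_u|^{q-1}|f_v|\le(1-1/q)|f_u|^q+|f_v|^q/q.\tag{8}$$

In the first case, $\operatorname{Re}c+(k-1)/q\le1-1/q$. Fix $v\in e$, and apply (8) to the terms $u\ne v$. This gives
$$\operatorname{Re}\Big(c\sum_{u\in e}\psi(f_u)f_v\Big)\le(1-1/q)\sum_{u\in e}|f_u|^q.$$
Multiplying by $\omega(e)\gamma_e(v)$ and summing proves (7).

In the second case, use Lemma 11. It suffices to show that each ranked hyperedge $(e,a,b)$ contributes at most $(1-1/q)\sum_{u\in e}|f_u|^q$ per unit weight. Its contribution is zero if $f_a=0$. Otherwise, scale so that $|f_a|=1$, and put $t=|f_b|$ and $\sigma=(\operatorname{Im}c)^2$.

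The vertices $a$ and $b$ together contribute at most
$$|ct+\bar ct^{q-1}|=\sqrt{(t+t^{q-1})^2-4\sigma t^q}\le t+t^{q-1}-\sigma\min(t,t^{q-1}).$$
Apply (8) to the other vertices, of which there are at most $k-2$. It then remains to prove
$$(1-t)(1-t^{q-1})+\sigma\min(t,t^{q-1})\ge\frac{k-1+t^q}{q}.\tag{9}$$
Both terms on the left are nonnegative, and the right side is at most $k\max(1,t^q)/q$. We have $q\ge4k$ and $\sigma\ge ke^{4k}/q$. There are four cases.

- If $t\le1-2k/q$, then $t^{q-1}\le1/2$, so the first term is at least $k/q$.
- If $1-2k/q<t\le1$, then $t^{q-1}\ge e^{-4k}$, so the second term is at least $k/q$.
- If $1<t\le1+4k/q$, then $t^q\le e^{4k}$, so the second term is at least $\sigma\ge kt^q/q$.
- If $t>1+4k/q$, then $t^{q-1}\ge2$ and $1-1/t\ge2k/q$, so the first term is at least $kt^q/q$. ∎

*Proof of Theorem 7.* Applied to an eigenvector, (7) gives $\operatorname{Re}(cz)\le1-1/q$.

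For (a), take $c\ne\pm1$ and $q=k/(1-\operatorname{Re}c)$. This gives $\operatorname{Re}\big(c(z-1/k)\big)\le1-1/k$. By continuity the same holds for every unit $c$, which is the disc bound.

For (b), the case of real $z$ is trivial. Otherwise take $c=e^{-i\theta}$ and $q=e^{5k}/\sin^2\theta$.

Finally, let $z$ lie in the open disc. For $p$ slightly larger than $1/k$, the number $\zeta=(z-p)/(1-p)$ has modulus less than $1$. For large $m$, it is a strictly positive convex combination of all the $m$-th roots of unity. So it is an eigenvalue of a positive circulant stochastic matrix $Q$. Example 4 finishes the proof. ∎

## F Proof of Theorem 8

### F.1 Upper Bounds

We prove (a) and (b) together. Put $(\mu,K)=(\lambda,k)$ in case (a), and $(\mu,K)=(\lambda_*,e^{5k})$ in case (b). Let
$$q=\lceil4K/\mu\rceil,\qquad r=1-\frac1{2q},\qquad\ell=\log\frac2{\pi_{\min}}.$$
Then $\mu\le2$, $q\ge4$ and $\ell\ge1$. Let $\|\cdot\|_\pi$ be the norm of $\ell^2(\pi)$. Let $W$ be the space of complex functions with $\pi$-mean zero, which $P$ preserves.

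**Step 1: the range of the degrees.** Let $\tilde P=(I+P)/2$. Since $P$ is a contraction of $\ell^2(\pi)$, every $f\in W$ satisfies
$$\|\tilde Pf\|_\pi^2\le\tfrac12\|f\|_\pi^2+\tfrac12\operatorname{Re}\langle Pf,f\rangle_\pi\le(1-\mu/2)\|f\|_\pi^2.$$
Hence $|\tilde P^s(u,v)/\pi_v-1|\le e^{-\mu s/4}/\pi_{\min}$. For $s=\lceil4\ell/\mu\rceil\le6\ell/\mu$, every entry of $\tilde P^s$ is therefore at least $\pi_{\min}/2$.

By (6), the row vector $d$ satisfies $d\tilde P^s\le k^sd$. Thus
$$\frac1q\log\frac{\sum_ud_u}{\min_ud_u}\le\frac{s\log k+\ell}{q}\le\Big(\frac{6\log k}{4k}+\frac14\Big)\ell\le\ell.\tag{10}$$

**Step 2: a resolvent bound.** Put $B=4\pi_{\min}^{-3/2}$. We claim that
$$\|f\|_\pi\le qB\,\|(z-P)f\|_\pi\qquad\text{for }f\in W,\ |z|\ge r.\tag{11}$$
Write $c=\bar z/|z|$ and $g=(z-P)f$.

First suppose that $\operatorname{Re}c\le1-\mu/4$ in case (a), or that $|\operatorname{Re}c|\le1-\mu/4$ in case (b). Then Lemma 12 applies. Together with Hölder's inequality, it gives
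$$\frac1{2q}\|f\|_q^q\le\operatorname{Re}\Big(c\sum_ud_u\psi(f_u)g_u\Big)\le\|f\|_q^{q-1}\|g\|_q.$$
By (10),
$$\|f\|_\pi\le\|f\|_\infty\le2qe^\ell\|g\|_\infty\le qB\|g\|_\pi.$$

Otherwise, in case (a) we have $\operatorname{Re}z\ge1-\mu/2$ and $\operatorname{Re}\langle Pf,f\rangle_\pi\le(1-\mu)\|f\|_\pi^2$. In case (b), the same two inequalities hold with absolute values on their left sides. In both cases, $|\operatorname{Re}\langle g,f\rangle_\pi|\ge(\mu/2)\|f\|_\pi^2$. Since $2/\mu\le q$, this proves (11).

**Step 3: from the resolvent to powers.** We use the Parseval argument behind the Gearhart–Prüss theorem, as in [7]. By (11), the spectrum of $P|_W$ lies in $|z|<r$. Let $R(z)=(z-P|_W)^{-1}$ and $r'=1+1/(2q)$. The resolvent identity gives
$$\|R(re^{i\theta})f\|_\pi\le(1+B)\|R(r'e^{i\theta})f\|_\pi.$$
Expand $R(z)=\sum_{j\ge0}z^{-j-1}P^j$, square, and integrate over $\theta$. We obtain
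$$\sum_{j\ge0}r^{-2j-2}\|P^jf\|_\pi^2\le(1+B)^2\sum_{j\ge0}(r')^{-2j-2}\|f\|_\pi^2\le(1+B)^2q\|f\|_\pi^2.$$

The sequence $\|P^jf\|_\pi$ is nonincreasing. For $t\ge q$, keeping only the $q$ terms with $t-q\le j<t$ gives
$$\|P^tf\|_\pi\le(1+B)\,r^{t-q}\|f\|_\pi.$$
The total variation distance at time $t$ is thus at most
$$\frac{(1+B)r^{t-q}}{2\sqrt{\pi_{\min}}}\le3\pi_{\min}^{-2}e^{-(t-q)/(2q)}.$$
This proves (a) and (b). ∎

### F.2 The Linear Factor Is Necessary

Let $Q$ be the directed cycle on $m\ge8$ states, and let $P=Q^{[1/k]}$. Then $\lambda=(1-1/k)(1-\cos(2\pi/m))$. The eigenvalue $z=1/k+(1-1/k)e^{2\pi i/m}$ satisfies $1-|z|^2=2\lambda/k$.

The worst-case distance at time $t$ is at least $|z|^t/2$ [8, §12.2]. Therefore
$$t_{\rm mix}(\epsilon)\ge\Big(\frac{k}{2\lambda}-1\Big)\log\frac1{2\epsilon}.\tag{12}$$
For $\epsilon\le\pi_{\min}$, this matches (a) up to a constant.

### F.3 The Exponential Factor Is Necessary

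Let $w=k-2\ge48$, $J=6\lfloor w/48\rfloor$ and $m=3J^3$. Take
$$V=\{0,\dots,m\}\times\mathbb Z_3\times\{1,\dots,w\}.$$
Call the three coordinates level, phase and index. For each $j<m$, each phase $\phi$, and each pair of indices $i,i'$, create a ranked hyperedge of weight $2^j$ with

- first vertex $(j,\phi,i)$;
- second vertex $(\min(j+J,m),\phi+1,i')$;
- remaining vertices all $w$ vertices of level $j+1$ and phase $\phi-1$.

Every step of the ranked walk resamples the index uniformly. At a level $0<j<m$, the moves are as follows.

| Move | New level | Phase change | Relative weight |
|---|---|---|---|
| up | $\min(j+J,m)$ | $+1$ | $1$ |
| down | $j-1$ | $+1$ | $w/2$ |
| back (if $j\ge J$) | $j-J$ | $-1$ | $2^{-J}$ |

At level $0$, the walk moves up. At level $m$, every move lowers the level, and a down move has probability at least $1/2$. At every positive level, the level has drift at most $-1/2$ and changes by at most $J$.

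**Mixing is slow.** Put $\alpha=1/(2J^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\alpha\cdot\text{level})$ is a supermartingale at positive levels. So an excursion from level $0$ reaches level $m$ with probability at most $e^{-\alpha(m-J)}\le2^{-J}$.

Start at level $0$. A back move occurs in the first $t$ steps with probability at most $2t2^{-J}$. If none occurs, the phase is determined by $t$. Each phase has stationary mass $1/3$. For $t\le2^J/5$, the distance from stationarity is therefore at least $2/3-2/5>1/4$. Hence $t_{\rm mix}\ge2^J/5$.

**The gap is polynomial.** Let $\hat P$ be the chain that also records the parity of the time. Its gap $\lambda$ equals the gap $\lambda_*$ of $P$.

From any state, level $0$ is reached in expected time at most $2m$. From there, the excursion consisting of one up move and $J$ down moves has probability at least $(1-4/w)^J\ge1/2$. Its length is $1$ modulo $6$, so it advances both phase and parity by one. Between one and six such excursions reach any prescribed level-$0$ state $o$ of $\hat P$, with probability at least $1/(64w)$. Thus the expected hitting time of $o$ from any state is at most some $T=O(k^4)$.

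Every state can be reached from $o$ in $O(m)$ steps, each of probability at least $k^{-2}$: use these excursions, then up moves, then down moves. So $\hat P$ is irreducible. The stationary mass of $o$ is at least $1/(T+1)$, and hence $\log(1/\pi_{\min})=O(k^3\log k)$.

Let $A$ be a set of states not containing $o$. Its stationary mass equals the stationary flow into $A$ times the mean length of a visit to $A$. That mean is at most $T$, and the flows into and out of $A$ are equal. So $\hat P$ has Cheeger constant at least $1/T$, and $\lambda_*\ge1/(2T^2)$.

We conclude that $\lambda_*^{-1}\log(1/\pi_{\min})\le k^{O(1)}$, while $t_{\rm mix}\ge2^{k/8-O(1)}$. By Lemma 11 and continuity, the same bounds hold for a non-lazy walk on a positive $k$-hypergraph. ∎

## G Proof of Theorem 9

Let $s=7t_{1/2}\ge7$. Running $P$ for an independent $\operatorname{Bin}(s,1/2)$ number of steps is the same as running $(I+P)/2$ for $s$ steps. It therefore brings any initial law within $2^{-7}$ of $\pi$ [8, §4.5]. Put $h(v)=P(v,v)>0$ and $g(v)=d_v/\pi_v$.

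**Step 1: trajectories accumulate holding probability.** Let $(X_i)$ be the stationary walk. Induction on $t$, using (4), gives
$$\mathbb E\Big[g(X_0)\prod_{i=1}^t\frac1{kh(X_i)};\ X_t=v\Big]\le d_v.$$
Dividing by $g(v)$ and summing over $v$ shows that
$$Z_t=\frac{g(X_0)}{g(X_t)}\prod_{i=1}^t\frac1{kh(X_i)}$$
has mean at most $1$.

Take an independent time $T=s+\operatorname{Bin}(s,1/2)$. The pair $(X_0,X_T)$ is within $2^{-7}$ of two independent samples from $\pi$. So $g(X_T)\le g(X_0)$ with probability at least $1/2-2^{-7}$. Also $Z_T\le2^7$ with probability at least $1-2^{-7}$.

When both events occur, $\prod_{i=1}^Tkh(X_i)\ge2^{-7}\ge2^{-T}$. The AM–GM inequality then gives $\sum_{i=1}^Th(X_i)\ge s/(2k)$.

From an arbitrary start $x$, first run another $\operatorname{Bin}(s,1/2)$ steps. This yields
$$\Pr\nolimits_x\Big(\sum_{i=1}^{3s}h(X_i)\ge\frac s{2k}\Big)\ge\frac12-\frac3{128}\ge\frac25.$$
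Repeat over $m=200k$ blocks of length $3s$. The number of successful blocks dominates $\operatorname{Bin}(m,2/5)$. By Chebyshev's inequality, it is at least $m/5$ except with probability $6/m$. Hence
$$\Pr\nolimits_x\Big(\sum_{i=1}^{3sm}h(X_i)<20s\Big)\le\frac6m\le0.015.\tag{13}$$

**Step 2: extracting fair coins.** We use a Bernoulli-part decomposition, as in [4]. Put $p=h/2$, and write
$$P=\operatorname{diag}(p)+\operatorname{diag}(1-p)P'$$
with $P'$ stochastic. Generate the walk from a $P'$-chain $(Y_j)$ by staying at $Y_j$ for $1+G_j$ steps. Here $\Pr(G_j=a)=(1-p)p^a$ for $a\geq 0$, with $p=p(Y_j)$.

The values $0$ and $1$ each have probability at least $p(1-p)$. We may therefore generate $G_j$ as follows. *Mark* visit $j$ with probability $2p(1-p)$. If it is marked, let $G_j$ be an independent fair bit. Otherwise, draw $G_j$ from the residual law.

Let $j^*$ be the index of the $s$-th marked visit, and let $\tau$ be the time at which visit $j^*+1$ begins. Then $\tau=\tau_0+N$, where $N\sim\operatorname{Bin}(s,1/2)$ is independent of $(\tau_0,Y_{j^*+1})$. After time $\tau$, the walk starts afresh from $Y_{j^*+1}$.

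Put $t=3sm+s$, and condition on $(\tau_0,Y_{j^*+1})$ with $\tau_0\le3sm$. The remaining time is
$$t-\tau=(3sm-\tau_0)+(s-N),$$
and $s-N\sim\operatorname{Bin}(s,1/2)$. So the conditional law of $X_t$ is within $2^{-7}$ of $\pi$. Therefore
$$\|P^t(x,\cdot)-\pi\|_{TV}\le2^{-7}+\Pr\nolimits_x(\tau>3sm).\tag{14}$$

**Step 3: the coins arrive in time.** A visit to $v$ is marked with probability at least $h(v)/2$, and has expected length at most $2$. The event $\{j\le j^*\}$ is determined before visit $j$. Hence
$$\mathbb E\sum_{i<\tau}h(X_i)\le2\,\mathbb E\sum_{j\le j^*}h(Y_j)\le4s.$$
By Markov's inequality and (13), $\Pr_x(\tau>3sm)\le0.2+0.015$. So the right side of (14) is less than $1/4$, and
$$t_{\rm mix}\le7(600k+1)\,t_{1/2}.$$

For optimality, take the walk of Appendix F.2 on a cycle of length $m$. By (12), it has $t_{\rm mix}=\Omega(km^2)$. Its half-speed chain advances around the cycle with probability between $1/4$ and $1/2$ per step, and its second coordinate is uniform after the first advance. Two independent copies of its position on the cycle meet in expected time $O(m^2)$. Thus $t_{1/2}=O(m^2)$. ∎
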